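# Localizing the Nyström Method: Solving Kernel Systems at the Cost of Their Local Rank, in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method is fast when a kernel matrix is close to low rank. Gittens and Mahoney observed that this property is lost as a radial basis function kernel is narrowed or sparsified. We show that, for solving regularized kernel systems, low rank is needed only locally.

Let $K$ be the matrix of a radial kernel that is a mixture of Gaussians, on any $n$ points in any dimension $d$, and let $\lambda\ge n^{-O(1)}$. For every fixed $\delta>0$, we prove that $(K+\lambda I)^{-1}$ agrees with a sum of inverses of principal blocks, within a factor $O(n^\delta)$ in the semidefinite order. The diameter of each block is a constant multiple of the distance at which the kernel becomes negligible. This yields a randomized solver with inverse-polynomial error that uses $O(n^{1+\delta}r(r+d))$ real arithmetic operations, where $r$ bounds the effective dimension of a single block at the target accuracy.

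For the Gaussian kernel, the cost is almost linear at every bandwidth whenever the doubling dimension $p$ of the data satisfies $p\ln(2+d/\ln n)=o(\ln n)$. Under the Orthogonal Vectors conjecture, $o(\ln n)$ cannot be replaced by $O(\ln n)$.

## 1. Introduction

We study kernel matrices in the regime where low-rank approximation stops working. Gittens and Mahoney [1] evaluated sampling and projection methods on dense and sparse radial basis function (RBF) kernels. They found that decreasing the bandwidth, or sparsifying the kernel, flattens the spectrum and makes the leverage scores more heterogeneous. Sketches of such matrices still have small relative error, but only because the best low-rank approximation is itself poor.

Our goal is to identify what governs the cost of kernel methods across the whole range of bandwidths. We consider the computation behind kernel ridge regression and Gaussian process regression, namely solving
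$$(K+\lambda I)v=f .$$
We allow the regularization $\lambda$ and the error $\epsilon$ to be as small as $n^{-a}$ for any constant $a$, and this assumption is in force throughout the introduction. Small $\lambda$ is a real obstacle. Even when $K$ is sparse, conjugate gradients may need polynomially many iterations, and in high dimension there need be no small separators for a direct solver to use.

The paper makes four contributions.

- First, we prove a deterministic structural result (Theorem 1). For a radial kernel that is a mixture of Gaussians, $(K+\lambda I)^{-1}$ is approximated within a factor $O(n^\delta)$ by a sum of inverses of local blocks. Nothing is assumed about the points, and the dimension does not appear. Ridge leverage scores are local in the same sense (Theorem 2).

- Second, we combine this result with Nyström approximations of the blocks (Theorem 3). Up to a factor $n^\delta$, the familiar cost $nr(r+d)$ then holds with $r$ the effective dimension of one neighborhood instead of the whole matrix. In particular, consider Gaussian or Laplace kernel matrices with $n^{o(1)}$ entries per row above a sufficiently small inverse-polynomial threshold. Their systems are solved in time $O(dn^{1+\delta})$, in any dimension (Corollary 1).

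- Third, we determine when low intrinsic dimension suffices for the Gaussian kernel. If the doubling dimension $p$ satisfies $p\ln(2+d/\ln n)=o(\ln n)$, the time is $O(n^{1+\delta})$ at every bandwidth (Theorem 4). This covers arbitrary data with $d=o(\ln n)$, and data of bounded doubling dimension with $d=n^{o(1)}$. A reduction from Orthogonal Vectors shows that the condition is sharp under that conjecture (Theorem 6).

- Fourth, a recursive version runs in almost linear time for every mixture of Gaussians, including rough and heavy-tailed kernels (Theorem 5). It requires $p\ln(d\ln n)=o(\ln n)$, polynomially bounded ratios of distances, and access to the mixing measure.

Section 2 gives notation and discusses prior work. Section 3 contains the structural results, and Section 4 the algorithms and the lower bound. Section 5 discusses limitations and open questions.

## 2. Notation, Preliminaries, and Related Prior Work

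### 2.1. Notation

The data are points $x_1,\dots,x_n\in\mathbb R^d$. We abbreviate symmetric positive semidefinite as SPSD, and write $\preceq$ for the semidefinite order and $\|v\|_A^2=v^TAv$. Unmarked norms are Euclidean or spectral.

The entrywise product is denoted by $\circ$. We often use the Schur product theorem in the following form: if $B\succeq0$ and $X\preceq Y$, then $B\circ X\preceq B\circ Y$.

For $P\subseteq[n]$, $A_P$ is the principal submatrix indexed by $P$. Its inverse $A_P^{-1}$ is padded with zeros when an $n\times n$ matrix is required.

The *ridge leverage scores* [2] and the *effective dimension* of an SPSD matrix $K$ at level $\theta>0$ are
$$\ell_i(K,\theta)=\big(K(K+\theta I)^{-1}\big)_{ii},\qquad d_{\rm eff}(K,\theta)=\sum_i\ell_i(K,\theta).$$
We have $d_{\rm eff}(K,\theta/c)\le c\,d_{\rm eff}(K,\theta)$ for $c\ge1$. Interlacing gives $d_{\rm eff}(K_P,\theta)\le\min\{|P|,d_{\rm eff}(K,\theta)\}$.

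The data have *doubling dimension* at most $p$, where $p\ge1$, if every subset of diameter $D$ can be split into at most $2^p$ subsets of diameter at most $D/2$. One can always take $p=O(d)$.

Running times count exact real operations, including square roots, exponentials, rounding, and drawing uniform or Gaussian random variables.

### 2.2. Preliminaries

Let $G_t$ be the matrix with entries $e^{-t\|x_i-x_j\|^2}$. Our results concern the following class of matrices.

- *Radial Kernel Model.* Let $\varphi(u)=\int e^{-tu^2}\,d\mu(t)$, where $\mu$ is a positive measure on $[0,\infty)$ of mass at most one. Let $B$ be any SPSD matrix with diagonal entries at most one. Take
$$K_{ij}=B_{ij}\,\varphi(\|x_i-x_j\|),\qquad A=K+\lambda I,\qquad\lambda>0 .$$

We call the kernel *pure* when $B$ is the all-ones matrix. By Schoenberg's theorem [5], the pure kernels are, up to scale, exactly the continuous radial kernels that are positive semidefinite in every dimension. They include the Gaussian, Laplace, Matérn and rational quadratic kernels. The sparse RBF kernels of [1] fit the model with $\varphi$ Gaussian and $B$ the compactly supported factor.

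Given an accuracy $\epsilon\in(0,1]$, we fix a number $L$ and a *range* $\rho>0$ such that
$$L\ \ge\ \ln\frac{2n}{\epsilon\min\{\lambda,1\}},\qquad \varphi(\rho)\le e^{-3L}. \tag{1}$$
Thus $2n\le e^L$ and $2ne^{-L}\le\epsilon\lambda$. Entries of $K$ between points farther apart than $\rho$ are at most $e^{-3L}$ in magnitude.

For the Gaussian kernel $e^{-u^2/\sigma^2}$ we take $\rho=\sigma\sqrt{3L}$, and for the Laplace kernel $e^{-u/\sigma}$ we take $\rho=3L\sigma$. Statements that mention $\rho$ presuppose that a range exists. In Section 3 one may set $\epsilon=1$.

An *$(R,s)$-cover* is a family of index sets, called patches, arranged in $s$ layers so that:

1. points in different patches of one layer are more than $R$ apart;
2. every index $i$ has a designated *home* patch, which contains all $j$ with $\|x_i-x_j\|\le R$.

An *$\epsilon$-pair* for $A$ consists of two implicitly represented symmetric matrices $(\hat A,Z)$ with
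$$\|\hat A-A\|\le\epsilon\lambda/4,\qquad (1-\epsilon)A^{-1}\preceq Z\preceq(1+\epsilon)A^{-1}.$$
For every right-hand side $f$, the vector $\hat v=Zf$ then satisfies
$$\|\hat v-A^{-1}f\|_A\le\epsilon\,\|A^{-1}f\|_A. \tag{2}$$

We use the Nyström method through the main theorem of Musco and Musco.

**Lemma 1 ([3]).** *Let $E$ be an $m\times m$ SPSD matrix, let $\theta>0$ and $\eta\in(0,1/2)$, and put $r=1+d_{\rm eff}(E,\theta)$. With probability at least $1-\eta$, recursive ridge leverage score sampling returns a Nyström approximation $FF^T$ such that*
$$FF^T\preceq E\preceq FF^T+\theta I .$$
*Here $F$ has at most $k=O(r\ln(r/\eta))$ columns. The algorithm reads $O(mk)$ entries and performs $O(mk^2)$ further operations.*

### 2.3. Related Prior Work

The Nyström method was introduced to machine learning in [4]. Leverage-based guarantees for it were proved in [1], and ridge leverage scores [2, 3] reduced the sample size to nearly the effective dimension. All of these bounds depend on the spectrum of the whole matrix. Si, Hsieh and Dhillon [19] proposed clusterwise low-rank approximation to cope with small bandwidths, and bounded the error in approximating $K$.

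A second line of work concerns multiplication by $K$. The fast Gauss transform [6] takes nearly linear time in fixed dimension. High-dimensional algorithms use bounded radius [7] or sparsity assumptions [9], and conditional quadratic lower bounds appear in [7, 8]. Fast multiplication does not by itself give a fast solver when $\lambda$ is small. For general sparse systems with polynomial condition number, even the bound of Peng and Vempala [20] is superquadratic.

Hierarchical direct solvers [10, 11] are fast when certain off-diagonal blocks have low rank. Schäfer, Sullivan and Owhadi [12] proved near-linear complexity for Green's functions of elliptic operators on homogeneously distributed points in fixed dimension; see also [13]. Their analysis quantifies the screening effect of spatial statistics [15]. Angleitner, Faustmann and Melenk [14] proved that inverses of interpolation matrices have hierarchical approximations, for kernels that are fundamental solutions of differential operators. These analyses rely on the differential operator and depend exponentially on the dimension.

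The closest algorithmic precedent is domain decomposition. The sum in Theorem 1 is the classical additive Schwarz preconditioner [18]. Schwarz methods were applied to RBF interpolation by Beatson, Light and Billings [16], and Yokota, Barba and Knepley [17] observed linear scaling for narrow Gaussians in low dimension. The new ingredient here is a condition number bound valid for all point sets and all dimensions. Table 1 compares the resulting costs.

| Source | Matrices | Assumption | Cost |
|---|---|---|---|
| *Prior work* | | | |
| Conjugate gradients | SPSD, entries at most 1 | $r$ nonzeros per row | $nr\sqrt{1+r/\lambda}$ |
| [3] | any kernel | global effective dimension $r$ | $nr(r+d)$ |
| [6], multiplication only | Gaussian | fixed $d$ | $n(\ln n)^{O(d)}$ |
| [12] | Green's functions | fixed $d$, homogeneous points | $n(\ln n)^{O(d)}$ |
| *This work* | | | |
| Theorem 3 | Radial Kernel Model | local effective dimension $r$ | $n^{1+\delta}r(r+d)$ |
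| Theorem 4 | Gaussian | $p\ln(2+d/\ln n)=o(\ln n)$ | $n^{1+\delta}$ |
| Theorem 5 | pure, $\mu$ accessible | $p\ln(d\ln n)=o(\ln n)$, distances in $[1,n^{O(1)}]$ | $n^{1+o(1)}$ |

*Table 1. Costs for $\lambda,\epsilon\ge n^{-O(1)}$. Constants and fixed powers of $\ln n$ are omitted, $\delta>0$ is any constant, and effective dimensions are taken at level $\epsilon\lambda$.*

### 2.4. An Overview of Our Bounds

All our upper bounds rest on splitting a vector $v$ into local pieces without greatly increasing its energy $v^TAv$. A sharp cutoff can destroy the cancellations that make this energy small. Cutoffs built one coordinate at a time lose factors of the dimension. Nor can one first project the data, since that perturbs $K$ by far more than $\lambda$.

We instead add Gaussian noise to a data point and record which data point is then nearest. The resulting probabilities form a partition of unity. A second-moment identity controls their smoothness, independently of the dimension, near any one chosen origin. To remove the dependence on the origin, we write the Gaussian kernel as the entrywise square of a wider Gaussian kernel. One factor is split into local SPSD pieces, and each piece supplies its own origin for the other factor.

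## 3. Structural Aspects of Localized Kernel Approximation

The results in this section are deterministic and hold for every point set.

### 3.1. Dimension-free Cutoffs

**Lemma 2.** *Let $K$ follow the Radial Kernel Model, with $L$ and $\rho$ as in (1). Let $q\ge1$ and $R=14\rho\sqrt q$. For every partition $[n]=\bigcup_aJ_a$ there are diagonal matrices $D_a\succeq0$ with $\sum_aD_a=I$, such that $(D_a)_{ii}=0$ unless $\|x_i-x_j\|\le R$ for some $j\in J_a$, and*
$$\sum_aD_aKD_a\ \preceq\ 2e^{L/q}K+2e^{-L}I. \tag{3}$$

*Proof.* **Step 1: extracting a Gaussian factor.** Put $t_0=L/\rho^2$. Then $\mu([0,t_0))\le e^{t_0\rho^2}\varphi(\rho)\le e^{-2L}$. Splitting the mixture at $t_0$ gives $K=K'+E$, where $E\succeq0$,
$$\|E\|\le ne^{-2L}\le\tfrac12e^{-L},\qquad K'=B'\circ G_{t_0},\qquad B'=B\circ\int_{[t_0,\infty)}G_{t-t_0}\,d\mu(t).$$
The matrix $B'$ is SPSD with diagonal at most one. Rescale the points so that $t_0=1$. Then $R^2=196qL$.

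**Step 2: a partition of unity.** Let $\Omega_1,\dots,\Omega_n$ be the Voronoi cells of the data, with ties broken by index, and let $g\sim N(0,I_d)$. If $x_i+\tau g\in\Omega_j$, then $2\tau\langle g,x_j-x_i\rangle\ge\|x_i-x_j\|^2$. Hence, for every $\tau>0$,
$$\mathbb P\{x_i+\tau g\in\Omega_j\}\le\exp\big(-\|x_i-x_j\|^2/8\tau^2\big). \tag{4}$$
Take $\tau^2=12q$, and let $\pi_{ij}$ be the probability in (4). Define
$$U_a=\bigcup_{j\in J_a}\Omega_j,\qquad\chi_a(i)=\sum_{j\in J_a}\pi_{ij},\qquad T=\sum_a\chi_a\chi_a^T .$$
Then $\sum_a\chi_a(i)=1$ and $\sum_a\|\chi_a\circ v\|_{K'}^2=v^T(K'\circ T)v$.

**Step 3: a bound near one origin.** Fix an index $b$ and put $y_i=x_i-x_b$. The likelihood ratios
$$\Lambda_i=\exp\big(\langle g,y_i\rangle/\tau-\|y_i\|^2/2\tau^2\big)$$
satisfy
$$\chi_a(i)=\mathbb E\big[\mathbf 1\{x_b+\tau g\in U_a\}\Lambda_i\big],\qquad\mathbb E[\Lambda_i\Lambda_j]=e^{\langle y_i,y_j\rangle/\tau^2}.$$
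Let $Y=\sum_iv_i\Lambda_i$. The sets $U_a$ partition $\mathbb R^d$, so Jensen's inequality gives
$$v^TTv=\sum_a\big(\mathbb E[\mathbf 1\{x_b+\tau g\in U_a\}Y]\big)^2\le\mathbb EY^2 .$$
That is, $T\preceq\big(e^{\langle y_i,y_j\rangle/\tau^2}\big)_{ij}$.

Let $H=G_{1/2}$. Expand $H=\sum_{k\ge0}H_{b,k}$ into the SPSD matrices
$$(H_{b,k})_{ij}=e^{-(\|y_i\|^2+\|y_j\|^2)/2}\,\langle y_i,y_j\rangle^k/k! .$$
By the Schur product theorem,
$$H\circ T\preceq\sum_k(1+\tau^{-2})^kH_{b,k}.$$
For $k\le12L$ the coefficient is at most $e^{L/q}$. For $k>12L$ it is at most $(13/12)^k=(13/18)^k(3/2)^k\le e^{-3L}(3/2)^k$. Therefore
$$H\circ T\preceq e^{L/q}H+e^{-3L}W_b,\qquad W_b=\sum_k(3/2)^kH_{b,k}. \tag{5}$$
The matrix $W_b$ is SPSD, and $(W_b)_{ii}=e^{\|x_i-x_b\|^2/2}$.

**Step 4: combining the origins.** Let $\psi$ be the square root of the density of $N(0,I_d/4)$. Then $H_{ij}=\int\psi(z-x_i)\psi(z-x_j)\,dz$. Thus $H=\sum_bS_b$, where
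$$(S_b)_{ij}=\int_{\Omega_b}\psi(z-x_i)\psi(z-x_j)\,dz .$$
Each $S_b$ is SPSD. By (4) with $1/2$ in place of $\tau$, we have $(S_b)_{ii}\le e^{-\|x_i-x_b\|^2/2}$, which cancels the growth of $(W_b)_{ii}$. So $B'\circ S_b\circ W_b$ is SPSD with diagonal at most one, and its norm is at most $n$.

Since $K'=B'\circ H\circ H$, we may apply (5) with a different origin in each summand:
$$K'\circ T=\sum_b(B'\circ S_b)\circ(H\circ T)\preceq e^{L/q}K'+n^2e^{-3L}I\preceq e^{L/q}K'+\tfrac14e^{-L}I. \tag{6}$$

**Step 5: truncation.** In each row of $(\pi_{ij})$, set to zero the entries with $\|x_i-x_j\|>R$, and add their total to $\pi_{ii}$. By (4), that total is at most $ne^{-196L/96}\le ne^{-2L}$. Call the result $(\tilde\pi_{ij})$, and set $(D_a)_{ii}=\sum_{j\in J_a}\tilde\pi_{ij}$.

These matrices have the required supports and sum to $I$. Moreover, $\sum_a|(D_a)_{ii}-\chi_a(i)|\le2ne^{-2L}$ for each $i$. Using (6) and $\|K'\|\le n$, we obtain
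$$\sum_a\|D_av\|_{K'}^2\le2v^T(K'\circ T)v+8n^3e^{-4L}\|v\|^2\le2e^{L/q}\|v\|_{K'}^2+\tfrac32e^{-L}\|v\|^2 .$$
Finally, $\sum_aD_a^2\preceq I$ implies $\sum_aD_aED_a\preceq\frac12e^{-L}I$. Adding the two bounds and using $K'\preceq K$ proves (3). ∎

### 3.2. Bounds for the Inverse

**Theorem 1.** *Let $A=K+\lambda I$ follow the Radial Kernel Model, with $L$ and $\rho$ as in (1). Let $q\ge1$ and $R=14\rho\sqrt q$. Then for every $(R,s)$-cover $\mathcal P$,*
$$\tfrac12e^{-L/q}\,A^{-1}\ \preceq\ \sum_{P\in\mathcal P}A_P^{-1}\ \preceq\ 2s\,A^{-1}.$$

*Proof.* Partition the indices by home patch and apply Lemma 2. Each resulting matrix $D_P$ is supported on $P$. Since $2e^{-L}\le\lambda$,
$$\sum_PD_PAD_P\preceq2e^{L/q}K+2\lambda I\preceq2e^{L/q}A .$$
We now use the standard stable-splitting argument [18]. Given $f$, put $v=A^{-1}f$. By the Cauchy–Schwarz inequality,
$$f^TA^{-1}f=\sum_Pf^TD_Pv\le\Big(\sum_Pf^TA_P^{-1}f\Big)^{1/2}\Big(\sum_P\|D_Pv\|_A^2\Big)^{1/2}.$$
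The last sum is at most $2e^{L/q}f^TA^{-1}f$. This gives the lower bound.

For the upper bound, let $U$ be the union of the patches in one layer. Let $A'$ be the block diagonal matrix formed from their submatrices $A_P$. Then $\|A_U-A'\|\le ne^{-3L}\le\lambda$ and $A'\succeq\lambda I$, so $A_U\preceq2A'$. Hence the layer contributes at most $2A_U^{-1}$.

Restricting the maximum in $f^TA^{-1}f=\max_v(2f^Tv-v^TAv)$ to vectors supported on $U$ shows that $A_U^{-1}\preceq A^{-1}$. Summing over the layers completes the proof. ∎

**Remark.** For integer $q\le L$, Lemma 3 below supplies a cover with $s=O(Le^{O(L/q)})$ and patches of diameter at most $280q^{5/2}\rho$. When $L=O(\ln n)$, a large constant $q$ gives condition number $O(n^\delta)$ with patches of diameter $O(\rho)$. Taking $q=\lfloor L\rfloor$ gives condition number $O(L)$ with patches of diameter $O(L^{5/2}\rho)$.

### 3.3. Bounds for the Leverage Scores

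The same cutoffs show that the leverage of a point is determined, up to a similar factor, by its neighborhood.

**Theorem 2.** *In the setting of Theorem 1, suppose that $K_{ii}=1$, and let $P=\{j:\|x_i-x_j\|\le2R\}$. Then*
$$\ell_i(K,\lambda)\le\ell_i(K_P,\lambda)\le4e^{L/q}\,\ell_i(K,\lambda).$$

*Proof.* Completing the square gives
$$\lambda\,\ell_i(K,\lambda)=\min_u\ \big\{u^TKu+\lambda\|u-e_i\|^2\big\}.$$
The minimizer is $u=\lambda A^{-1}e_i$, which has norm at most one. The local score is given by the same minimum over vectors supported on $P$. This proves the first inequality.

Apply Lemma 2 with $J_1=\{j:\|x_i-x_j\|\le R\}$ and $J_2$ its complement. Then $D_1$ is supported on $P$ and $D_1e_i=e_i$, so $\|D_1u-e_i\|\le\|u-e_i\|$. Testing the local minimum with $D_1u$ gives
$$\lambda\,\ell_i(K_P,\lambda)\le2e^{L/q}\lambda\,\ell_i(K,\lambda)+2e^{-L}.$$
Since $\|K\|\le n$ and $K_{ii}=1$, we have $\lambda\ell_i(K,\lambda)\ge\lambda/(n+\lambda)\ge e^{-L}$. The second inequality follows. ∎

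### 3.4. Additional Remarks on the Structural Results

First, $R$ cannot be of smaller order than $\rho$. Take the Gaussian kernel with $\sigma=\lambda=1$ on a regular simplex with squared edge length $\frac12\ln n$. For any $R$ below the edge length, the singletons form an $(R,1)$-cover. Their sum of inverses is $I/2$, while $A$ has condition number at least $\sqrt n/2$.

Second, short range alone does not imply Theorem 1. Let $K$ be the Laplacian of a path, and let $\lambda=n^{-2}$. Every interval $P$ of length $w<n$ has $\|A_P^{-1}\|=O(w^2)$, whereas $\|A^{-1}\|=n^2$. Narrow RBF kernels and graph Laplacians behaved alike in the low-rank experiments of [1], but they behave very differently under inversion.

## 4. Algorithmic Aspects of Localized Kernel Approximation

We first construct covers and describe two operations on $\epsilon$-pairs. We then combine these tools to obtain our running time bounds.

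### 4.1. Constructing Covers by Random Projection

The following construction uses standard ideas from sparse covers [21] and randomized ball carving [22, 23]. The projection only selects the patches. Kernel entries are always evaluated on the original points.

**Lemma 3.** *Let $R>0$ and $L\ge\ln 2n$, and let $q\le L$ be a positive integer. In time $O(ndL)+ne^{O(L/q)}L^{O(1)}$ one can compute, with probability at least $1-e^{-3L}$, an $(R,s)$-cover and its home patches. It has $s=O(Le^{O(L/q)})$ layers, and every patch has diameter at most $20q^2R$.*

*Proof.* By the Johnson–Lindenstrauss lemma [24], a scaled Gaussian matrix with $m=O(L)$ rows gives points $y_i$ with
$$\|x_i-x_j\|\le\|y_i-y_j\|\le2\|x_i-x_j\|$$
for all $i,j$, except with probability $e^{-4L}$. Choose units in which $2R=1$.

Split the $m$ coordinates into at most $q^2$ groups of size at most $\lceil m/q^2\rceil$. In a group of size $b$, use the grid $b^{-1/2}\mathbb Z^b$, whose cubes have diameter one. By comparing volumes, the number of grid points in any ball of radius $u\ge1/2$ lies between
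$$c_b(u-\tfrac12)^b\quad\text{and}\quad c_b(u+\tfrac12)^b, \tag{7}$$
where $c_b\le5^b$ is $b^{b/2}$ times the volume of the unit ball.

To form one layer, give all grid points independent uniform priorities. The *label* of $y_i$ records, for each group, the grid point of highest priority within distance $5q$. For $k\in\{0,1,2\}$, call $y_i$ *$k$-deep* if, in every group, the grid point of highest priority within distance $5q+k$ lies within distance $5q-k$. By the triangle inequality, if $y_i$ is $k$-deep with $k\ge1$ and $\|y_i-y_j\|\le1$, then $y_j$ is $(k-1)$-deep and has the same label.

The patches of the layer are the classes of 1-deep points that share a label. Points in different patches satisfy $\|y_i-y_j\|>1$, and hence $\|x_i-x_j\|>R$. The patch of a 2-deep point contains all points within distance $R$ of it, so it can serve as a home. Every patch has diameter at most $10q\cdot q=20q^2R$.

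By (7), a given point is 2-deep with probability at least
$$\Big(\frac{2q-1}{2q+1}\Big)^m\ge e^{-2m/q}.$$
With $s=\lceil5Le^{2m/q}\rceil$ independent layers, every point receives a home except with probability $ne^{-5L}$.

For each point and group we list the grid points within distance $5q+2$, one coordinate at a time. Every partial vector encountered extends to a grid point within distance $5q+5/2$. So each stage has at most $(40q)^b\le 40q\,e^{O(L/q)}$ partial vectors. We sort the listed grid points and draw priorities only for them. This gives the stated time. ∎

### 4.2. Nyström Updates and Gluing

**Lemma 4.** *Let $A=A'+E$, where $A'\succeq\lambda I$ and $E\succeq0$. Let $(\hat A',Z')$ be an $\epsilon$-pair for $A'$ with $\epsilon\le1/2$, and suppose that $FF^T\preceq E\preceq FF^T+(\epsilon\lambda/4)I$. Then*
$$\hat A=\hat A'+FF^T,\qquad Z=Z'-Z'F(I+F^TZ'F)^{-1}F^TZ'$$
*form a $2\epsilon$-pair for $A$.*

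*Proof.* The triangle inequality gives $\|\hat A-A\|\le\epsilon\lambda/2$. By the Woodbury identity, $Z=(Z'^{-1}+FF^T)^{-1}$. Hence $Z$ lies between $1-\epsilon$ and $1+\epsilon$ times $(A'+FF^T)^{-1}$. The claim follows from $(1-\epsilon/4)A\preceq A'+FF^T\preceq A$ and $(1+\epsilon)/(1-\epsilon/4)\le1+2\epsilon$. ∎

Suppose $F$ is $m\times k$ with $k\le m$. Forming the new pair takes $k$ applications of $Z'$ and $O(mk^2)$ further operations. Applying it takes one application of the old pair and $O(mk)$ further operations.

**Lemma 5.** *In the setting of Theorem 1, suppose that an $\epsilon/(2s)$-pair $(\hat A_P,Z_P)$ is given for each $A_P$. Then there is an explicit $\epsilon$-pair for $A$. Applying it takes $O(se^{L/q}L)$ rounds. Each round applies every local pair $O(1)$ times and performs $O(sn)$ other operations.*

*Proof.* Let $\hat A_0$ be the matrix whose $i$th row is the $i$th row of $\hat A_P$, padded with zeros, where $P$ is the home of $i$. Define $A_0$ in the same way from the matrices $A_P$.

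The entries of $A-A_0$ are at most $e^{-3L}$ in magnitude, so $\|A-A_0\|\le ne^{-3L}\le\epsilon\lambda/8$. Each index lies in at most $s$ patches, so
$$\|(\hat A_0-A_0)v\|^2\le\sum_P\|(\hat A_P-A_P)v_P\|^2\le s\Big(\frac{\epsilon\lambda}{8s}\Big)^2\|v\|^2 .$$
Thus $\hat A=(\hat A_0+\hat A_0^T)/2$ satisfies $\|\hat A-A\|\le\epsilon\lambda/4$. In particular,
$$(1-\epsilon/4)A\preceq\hat A\preceq(1+\epsilon/4)A. \tag{8}$$
Applying $\hat A$ uses each $\hat A_P$ twice.

Put $M=(8s)^{-1}\sum_PZ_P$. Each $Z_P$ is within a factor two of $A_P^{-1}$. Theorem 1 and (8) therefore give
$$\alpha\hat A^{-1}\preceq M\preceq\hat A^{-1},\qquad\alpha=(64se^{L/q})^{-1}.$$
Let $k=\lceil\alpha^{-1}\ln(2/\epsilon)\rceil$, and let $Z=\sum_{l<k}(I-M\hat A)^lM$ be the result of $k$ Richardson iterations. Then
$$\hat A^{1/2}Z\hat A^{1/2}=I-\big(I-\hat A^{1/2}M\hat A^{1/2}\big)^k .$$
So $Z$ is symmetric and $(1-\epsilon/2)\hat A^{-1}\preceq Z\preceq\hat A^{-1}$. Together with (8), this proves the claim. ∎

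### 4.3. Running Time in Terms of the Local Effective Dimension

**Theorem 3.** *Let $A=K+\lambda I$ follow the Radial Kernel Model, with $\epsilon$, $L$ and $\rho$ as in (1). Suppose that an entry of $K$ can be evaluated in time $O(d)$. For a positive integer $q\le L$, put*
$$r=1+\max\big\{d_{\rm eff}(K_P,\epsilon\lambda):\ \operatorname{diam}P\le280\,q^{5/2}\rho\big\}.$$
*With probability at least $1-1/n$, an $\epsilon$-pair for $A$ can be built in time*
$$nr(r+d)\,e^{O(L/q)}L^{O(1)}$$
*and applied in time $nr\,e^{O(L/q)}L^{O(1)}$. The implied constants are absolute, and the algorithm need not know $r$.*

*Proof.* The algorithm has three steps.

1. Compute a cover by Lemma 3 with $R=14\rho\sqrt q$.
2. On every patch, apply Lemma 1 to $K_P$ with $\theta=\epsilon\lambda/(16s)$ and $\eta=e^{-3L}/s$. Apply Lemma 4 with $A'=\lambda I$ and accuracy $\epsilon/(4s)$. This gives an $\epsilon/(2s)$-pair for $A_P$.
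3. Glue these pairs by Lemma 5.

There are at most $sn$ patches, so the failure probability is at most $(n+1)e^{-3L}\le1/n$. Since $d_{\rm eff}(K_P,\theta)\le16sr$, each Nyström factor has $O(srL)$ columns. The patch sizes sum to at most $sn$. Substituting $s=O(Le^{O(L/q)})$ gives both bounds. ∎

**Remark.** If $\lambda,\epsilon\ge n^{-a}$, take $L=O(\ln n)$ and a large constant $q=q(a,\delta)$. The time is then $O(n^{1+\delta}r(r+d))$. By interlacing, this never exceeds the global Nyström bound by more than a factor $O(n^\delta)$. It can be far smaller. For the unit-bandwidth Gaussian kernel on $\{1,\dots,n\}$, with $\lambda\le1$, the global effective dimension is $\Theta(n)$ while $r=O(\sqrt{\ln n})$.

**Corollary 1.** *For all constants $a,\delta>0$ there is a constant $c$ with the following property. Let $K$ be a pure Gaussian or Laplace kernel matrix, in any dimension, with at most $r$ entries per row that are at least $n^{-c}$. If $\lambda,\epsilon\ge n^{-a}$, then with probability at least $1-1/n$ an $\epsilon$-pair for $K+\lambda I$ can be built and applied in time $O(n^{1+\delta}r(r+d))$.*

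*Proof.* Choose $L$ and $q$ as in the remark. For both kernels, $\varphi(280q^{5/2}\rho)\ge n^{-c}$ for a constant $c$. Every set $P$ in Theorem 3 therefore has at most $r$ elements. ∎

### 4.4. Gaussian Kernels on Data of Low Intrinsic Dimension

A Taylor expansion on a whole patch can have too many terms when $d$ is large. We therefore subdivide the patch, at a price governed by $p$, until a low degree suffices.

**Lemma 6.** *Let $K$ be a pure kernel matrix with $\mu$ supported on $[0,\sigma^{-2}]$, on data of doubling dimension at most $p$. Let $L\ge\ln2n$ and $\theta\ge2ne^{-L}$. If $\operatorname{diam}P\le D\sigma\sqrt L$ with $D\ge1$, then for every integer $1\le j\le L$,*
$$d_{\rm eff}(K_P,\theta)\le1+\big(2De^{2L/j}\big)^p\binom{d+2j}{2j}.$$

*Proof.* Scale so that $\sigma=1$, and put $h^2=je^{-1-2L/j}$. Repeated halving splits $P$ into at most
$$(2D\sqrt L/h)^p\le(2De^{2L/j})^p$$
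pieces of diameter at most $h$.

On a piece $C$, replace $e^{-t\|x-y\|^2}$ by its Taylor polynomial of degree $j-1$ in $t\|x-y\|^2$, and integrate over $t$. This changes each entry of $K_C$ by at most $h^{2j}/j!\le e^{-2L}$. The columns of the resulting matrix are restrictions to $C$ of polynomials of degree at most $2j$.

Let $Q_C$ be the orthogonal projector onto the complement of the space of such restrictions. It has corank at most $\binom{d+2j}{2j}$, and $\operatorname{Tr}(Q_CK_C)\le|C|^2e^{-2L}$. The block diagonal projector $Q=\bigoplus_CQ_C$ thus satisfies $\operatorname{Tr}(QK_P)\le n^2e^{-2L}\le\theta$.

The matrix $K_P(K_P+\theta I)^{-1}$ is dominated by both $I$ and $K_P/\theta$. Hence
$$d_{\rm eff}(K_P,\theta)\le\operatorname{rank}(I-Q)+\operatorname{Tr}(QK_P)/\theta,$$
which gives the claim. ∎

**Theorem 4.** *Fix $a,\delta>0$. Consider pure Gaussian kernel matrices of arbitrary bandwidth, on data of doubling dimension at most $p$, where*
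$$p\,\ln(2+d/\ln n)=o(\ln n).$$
*If $\lambda,\epsilon\ge n^{-a}$, then with probability at least $1-1/n$ an $\epsilon$-pair for $K+\lambda I$ can be built and applied in time $O(n^{1+\delta})$.*

*Proof.* Take $L=(2a+2)\ln n$, and take a constant $q$ for which $e^{O(L/q)}L^{O(1)}=O(n^{\delta/2})$ in Theorem 3. Put $u=\ln(2+d/L)$ and $\beta=pu/L$. By hypothesis $\beta\to0$, so $p=o(L)$ and $d\le Le^u=n^{o(1)}$. It remains to show that $r=n^{o(1)}$.

Apply Lemma 6 with $\theta=\epsilon\lambda$, $D=500q^{5/2}$ and $j=\lceil p/\sqrt\beta\rceil$. For large $n$,
$$j\le2L\sqrt\beta/u=o(L),\qquad pL/j\le L\sqrt\beta=o(L).$$
Also $p\ln 2D=o(L)$, and
$$\ln\binom{d+2j}{2j}\le2j\ln\Big(e+\frac{ed}{2j}\Big)\le2j\Big(1+u+\ln\frac Lj\Big)=o(L).$$
Therefore $\ln r=o(L)$. ∎

### 4.5. Rough and Heavy-tailed Kernels

A Matérn or rational quadratic kernel can have large effective dimension even within its range. In that case we localize recursively, treating one band of the mixture at a time. The kernel itself need not have a finite range.

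**Theorem 5.** *Fix $a\ge1$. Let $K$ be a pure kernel matrix such that $\int_Je^{-tw}d\mu(t)$ can be evaluated in time $(\ln n)^{O(1)}$ for every interval $J$ and every $w\ge0$. Suppose that all pairwise distances lie in $[1,n^a]$, and that $\lambda,\epsilon\ge n^{-a}$. Suppose also that a bound $p$ on the doubling dimension is given, with $p\ln(d\ln n)=o(\ln n)$. Then with probability at least $1-1/n$ an $\epsilon$-pair for $K+\lambda I$ can be built and applied in time*
$$n\exp\Big(O\big(\sqrt{p\,\ln n\,\ln(d\ln n)}\,\big)\Big)=n^{1+o(1)}.$$

*Proof.* **Parameters.** We may assume that $n$ is large. Set
$$L=q=\lceil(2a+3)\ln n\rceil,\qquad u=\ln(dL),\qquad\Xi=\sqrt{pLu},\qquad\Gamma=e^{\Xi/p}.$$
Then $pu\le\Xi=o(L)$, and Lemma 3 gives covers with $s=O(L)$.

Let $\sigma_l=\Gamma^l/L$, and let $m$ be the first index with $\sigma_m\ge n^a$. Then $m=O(\Xi/u)$, so $L^{O(m)}=e^{O(\Xi)}=n^{o(1)}$. Define
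$$A^{(l)}=\lambda I+\int_{[\sigma_l^{-2},\infty)}G_t\,d\mu(t),\qquad\epsilon_l=\tfrac12\epsilon\,(4s)^{l-m},\qquad0\le l\le m.$$
We have $\epsilon_l/4\ge\epsilon/n$. Hence the first condition in (1) holds with $\epsilon_l/4$ in place of $\epsilon$. Every principal submatrix of $A^{(l)}$ follows the Radial Kernel Model with range $\sigma_l\sqrt{3L}$.

**Recursion.** For any index set $X$, we build an $\epsilon_l$-pair for $A_X^{(l)}$. When $l=0$, the off-diagonal entries are at most $e^{-L^2}$. The diagonal part and its inverse therefore form such a pair.

When $l\ge1$, cover $X$ by Lemma 3 with the radius required by Theorem 1. On each patch $P$, recursively build an $\epsilon_{l-1}$-pair for $A_P^{(l-1)}$. Apply Lemma 1 to $E=A_P^{(l)}-A_P^{(l-1)}$ with $\theta=\epsilon_{l-1}\lambda/4$ and $\eta=e^{-3L}$. Lemma 4 then yields a pair for $A_P^{(l)}$ of accuracy $2\epsilon_{l-1}=\epsilon_l/(2s)$. Lemma 5 glues these pairs.

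At the top level, one more use of Lemmas 1 and 4, with $E=A-A^{(m)}$, gives an $\epsilon$-pair for $A$. There are at most $n^2$ randomized calls, and each fails with probability at most $e^{-3L}$.

**Cost.** Lemma 6 applies to every matrix $E$ above. Take $\sigma=\sigma_{l-1}$, or $\sigma=\sigma_m$ for the last update, and take $D=500L^{5/2}\Gamma$ and $j=\lceil\Xi/u\rceil$. Then
$$p\ln2D=O(\Xi),\qquad pL/j\le\Xi,\qquad\binom{d+2j}{2j}\le(d+1)^{2j}=e^{O(\Xi)}.$$
Thus every Nyström factor has at most $k=e^{O(\Xi)}$ columns.

Let $\alpha_l$ and $\beta_l$ bound the costs per point of applying and building a pair at level $l$. They satisfy $\alpha_0,\beta_0\le L^{O(1)}$ and
$$\alpha_l\le L^{O(1)}(\alpha_{l-1}+k),\qquad\beta_l\le L^{O(1)}\big(\beta_{l-1}+k\alpha_{l-1}+k^2+kd\big).$$
Since $d\le e^\Xi$, both $\alpha_m$ and $\beta_m$ are $e^{O(\Xi)}$. The same holds for the cost per point of the last update. ∎

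### 4.6. Sharpness of the Dimension Threshold

An instance of Orthogonal Vectors consists of two lists of $N$ vectors in $\{0,1\}^{\lfloor c\log_2N\rfloor}$. It asks whether some vector of the first list is orthogonal to some vector of the second. The Orthogonal Vectors conjecture states that for every $\gamma>0$ there is a $c$ for which no algorithm runs in time $O(N^{2-\gamma})$. Williams [25] derived it from the Strong Exponential Time Hypothesis.

Hardness of kernel problems in high ambient dimension is known [7, 8]. The following unconditional reduction also controls the intrinsic dimension.

**Theorem 6.** *For every $c\ge1$ there is a constant $C$ such that the following holds for every integer $1\le j\le\log_2N$. Orthogonal Vectors reduces to solving $j+1$ Gaussian kernel systems in the sense of (2), with*
$$n=2N,\qquad\lambda=n^C,\qquad\epsilon=n^{-2C},\qquad p=O(j),\qquad d=O(jN^{c/j}).$$
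*The reduction takes time $nd(\ln n)^{O(1)}$. These instances satisfy $p\ln(2+d/\ln n)=O(c\ln n)$.*

*Proof.* **Encoding.** We begin with a standard block encoding. Pad with zeros, and split the coordinates into $j$ groups of size $b=\lceil c\log_2N/j\rceil$. Introduce $h=j2^b$ new coordinates, one for each choice of a group and a string $z\in\{0,1\}^b$.

A vector of the first list has a one in such a coordinate if it equals $z$ on that group. A vector of the second list has a one if it is orthogonal to $z$ on that group. Append one further coordinate for each list, zero on the other list, to make all squared norms equal to $h$.

This gives nonnegative vectors $w_1,\dots,w_n$. Inner products between the two lists lie in $\{0,\dots,j\}$, and they equal $j$ exactly for the orthogonal pairs.

Let $k=\lceil n^{1/j}\rceil$, and choose distinct points $y_i\in\{0,1/k,\dots,(k-1)/k\}^j$. Put $\zeta=1/(2hk^2)$. For $m=0,\dots,j$, the $m$th data set is
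$$x_i=\big(y_i,\sqrt{m\zeta}\,w_i\big).$$
Its ambient dimension is $j+h+2$.

**Doubling dimension.** We have
$$\|y_i-y_{i'}\|\le\|x_i-x_{i'}\|\le\|y_i-y_{i'}\|+\sqrt j/k .$$
A subset of diameter $D\ge4\sqrt j/k$ splits into $2^{O(j)}$ parts whose $y$-components have diameter at most $D/4$. These parts have diameter at most $D/2$. A subset of smaller diameter has only $2^{O(j)}$ points, by (7). Thus $p=O(j)$.

**Decoding.** Take the Gaussian kernel with $\sigma=1$. Let $f$ and $f'$ be the indicator vectors of the two lists, and put $\Sigma_m=f'^TKf$ for the $m$th data set. Then
$$e^{2m\zeta h}\Sigma_m=\sum_{l=0}^jc_lz_l^m,\qquad z_l=e^{2\zeta l}\in[1,e],$$
where $c_l$ is the sum of $e^{-\|y_i-y_{i'}\|^2}$ over the cross pairs with inner product $l$. So $c_j=0$ if no orthogonal pair exists, and $c_j\ge e^{-j}$ otherwise.

Write $\prod_{l<j}(z-z_l)=\sum_ma_mz^m$. Then $\sum_m|a_m|\le4^j$, and
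$$\sum_ma_me^{2m\zeta h}\Sigma_m=c_j\prod_{l<j}(z_j-z_l).$$
The product is at least $(2\zeta)^jj!\ge(e2^bk^2)^{-j}=n^{-O(c)}$, while $e^{2m\zeta h}\le e^j$. It therefore suffices to know each $\Sigma_m$ to additive error $n^{-O(c)}$.

Finally, $\lambda^2A^{-1}=\lambda I-K+K^2A^{-1}$ and $f'^Tf=0$. A vector $\hat v$ satisfying (2) has $\|\hat v-A^{-1}f\|\le\epsilon\|f\|/\lambda$. Hence
$$|\lambda^2f'^T\hat v+\Sigma_m|\le n^3/\lambda+\epsilon\lambda n\le2n^{3-C}.$$
This is small enough when $C$ is a sufficiently large multiple of $c$. ∎

**Remark.** A large constant $j$ gives instances with bounded doubling dimension and $d\le n^\delta$. The choice $j=\lfloor\log_2N\rfloor$ gives $d=O(\ln n)$, and intermediate choices cover the range between them. So if the conjecture holds for randomized algorithms in the model of computation used, $o(\ln n)$ in Theorem 4 cannot be relaxed to $O(\ln n)$. The reduction uses large $\lambda$ and small $\epsilon$, so the hardness is already that of accurate multiplication by $K$.

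## 5. Discussion and Conclusion

The low-rank and sparse regimes of RBF kernels are two cases of one condition: each neighborhood of the data has small effective dimension. We have shown that this local condition is enough to solve the global system, with no dependence on the ambient dimension beyond the cost of reading the points and evaluating the kernel. Sampling and projection, which [1] compared as alternatives, both appear in the algorithm. Projection finds the neighborhoods, and leverage-based sampling compresses them.

These results are theoretical. We have not optimized the constants, analyzed rounding errors, or run experiments. With the constants proved here, a patch will contain all of a typical data set of moderate size. The lower bound concerns high accuracy and says nothing about constant $\epsilon$.

Three questions remain open. The first is the optimal tradeoff between patch diameter and condition number in Theorem 1. The second is whether Corollary 1 holds when sparsity is assumed only at the threshold $\epsilon\lambda/n$, which already permits fast multiplication. The third is whether Theorem 5 extends to the full range of dimensions covered by Theorem 4.
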